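# The Exact Price of Tree Topologies in Noisy Consensus Networks with Arbitrary Output Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order linear consensus networks with undirected, nonnegative couplings and independent white disturbances of unit intensity. Performance is the steady state variance measured on a connected weighted output graph. Any two of the $n$ nodes may be coupled, and the total coupling weight is fixed. The best coupling graph is then complete. We prove that the best tree is worse by a factor of at most
$$(n-1)^2\tan^2\frac{\pi}{2n}<\frac{\pi^2}{4},$$
with equality exactly when the output graph is a uniformly weighted cycle through all nodes. This determines how far the total-weight limit of Siami and Motee, extended to arbitrary output graphs, can be strengthened by restricting the number of edges. The worst-case factor still tends to $\pi^2/4$ if $o(n)$ further edges are allowed, and every larger constant can be achieved by trees of bounded degree. In the associated linear-quadratic control problem, the best static tree coupling is within a sharp factor $\pi/2$ of the centralized optimum. The main step is a sharp inequality between the Laplacian spectrum and the minimum cut values of a weighted graph.

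## 1. Introduction

The designer of a consensus network spends two resources, communication links and feedback gain. Deleting links from an unweighted network reduces both at once. To measure the effect of sparsity itself, one should hold the total gain fixed and ask how much performance is lost by concentrating it on few links. The answer depends on which disagreements matter: a vehicle formation may need accurate spacing between neighbors, while an estimation network may need every node to stay near the average.

Siami and Motee [1] encode this choice by an *output graph*, and they derive fundamental limits for the centering output graph, which measures deviation from the average. They show that the variance is at least $(n-1)^2/(4W)$ when the total coupling weight is $W$ [1, Th. 10], and they observe that this limit is conservative for sparse networks. Their exact bound for unweighted trees [1, Th. 4] exceeds it by the factor $2-2/n$. We determine how large this gap can become over all connected output graphs.

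For the centering output, the performance measure is known as network coherence [2] and is proportional to the total effective resistance. Trees are compared under this measure in [3], and unweighted graphs of given average degree are studied in [4]. Optimal weights, including the square-root rule on trees, are found in [5], and stars are compared with complete graphs under power-law budgets in [6]. For general outputs, sparse couplings can be computed by $\ell_1$-regularization [7]. Worst-case guarantees are available from the rounding theory of optimal experimental design [8], but for $n-1$ edges the resulting factor is $n-1$. An elementary argument with stars, included in the proof of Theorem 6, gives the factor $4$. We know of no earlier result that narrows the range between $2$ and $4$.

Our first contribution, in Section 4, is a sharp lower bound on the sum of the square roots of the Laplacian eigenvalues in terms of Gomory–Hu cut values. This sum is the Laplacian-energy-like invariant [12], for which bounds in terms of size, maximum degree and spanning trees are known [13]. The closest results that we know bound individual eigenvalues by the global edge connectivity [14, 15]. Our proof combines the parsimonious property of Goemans and Bertsimas [16] with a level-set comparison in the spirit of Talenti [17] and Pruss [18]. The new observation is that the parsimonious degree constraints allow comparison with a superposition of cycles, whereas ordinary symmetrization compares with a path.

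Our second contribution, in Section 5, is the resulting tradeoff. We find the worst-case price of a tree for every $n$ and show that the centering graph is not the worst output when $n\ge4$. We construct outputs for which $o(n)$ additional edges do not lower the limiting constant $\pi^2/4$. We also show that hubs are not needed for a bounded price. Section 6 gives the control interpretations. Throughout, the coupling graph may join any pair of nodes.

**Remark 1.** All proofs are collected in the appendix.

## 2. Mathematical Notations

*Matrix Theory:* The node set is $V=\{1,\dots,n\}$ with $n\ge3$. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq V$, and set $\mathbf 1=\mathbf 1_V$ and $M_n=I-\frac1n\mathbf 1\mathbf 1^{\mathrm T}$. For a positive semidefinite matrix $L$, the pseudo-inverse is $L^\dagger$ and the positive semidefinite square root is $L^{1/2}$. We write $a_+=\max\{a,0\}$.

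*Graph Theory:* A graph $\mathcal G$ assigns a nonnegative weight to each unordered pair of nodes, and its edges are the pairs of positive weight. Its Laplacian is $L_{\mathcal G}$ and its total weight is $W(\mathcal G)=\frac12\mathrm{Tr}\,L_{\mathcal G}$. The weight leaving a set $S$ is $\mathrm{cut}_{\mathcal G}(S)=\mathbf 1_S^{\mathrm T}L_{\mathcal G}\mathbf 1_S$. The local connectivity of distinct nodes of a graph $\mathcal Q$ is
$$\gamma(i,j)=\min\{\mathrm{cut}_{\mathcal Q}(S): i\in S,\ j\notin S\}.$$

For an edge $e$ of a tree on $V$, let $S_e$ be either of the two components left when $e$ is deleted. The tree is a *Gomory–Hu tree* of $\mathcal Q$ if $\mathrm{cut}_{\mathcal Q}(S_e)=\gamma(i,j)$ for each of its edges $e=\{i,j\}$. Such a tree always exists and can be found with $n-1$ maximum flow computations [9]. It need not be a subgraph of $\mathcal Q$. Its $n-1$ values $c_e=\mathrm{cut}_{\mathcal Q}(S_e)$ form a multiset that depends only on $\mathcal Q$. We define
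$$\Lambda(\mathcal Q)=\mathrm{Tr}\,L_{\mathcal Q}^{1/2},\qquad \Gamma(\mathcal Q)=\sum_e\sqrt{c_e},\qquad \theta_n=(n-1)\tan\frac{\pi}{2n}.$$

## 3. Linear Consensus Networks and their Performance Measure

We consider the first-order consensus (FOC) network
$$\dot x=-L_{\mathcal G}x+\xi,\qquad y=C_{\mathcal Q}x,$$
where $\xi$ is white noise with identity covariance.

**Assumption 1.** The coupling graph $\mathcal G$ is connected. It may use any pairs of nodes as edges.

**Assumption 2.** The matrix $C_{\mathcal Q}^{\mathrm T}C_{\mathcal Q}$ is the Laplacian $L_{\mathcal Q}$ of a connected graph $\mathcal Q$, called the output graph.

Both assumptions hold in all theorems below. By [1, Th. 1], the steady state output variance is
$$\rho(\mathcal G;\mathcal Q)=\lim_{t\to\infty}\mathbb E\,\|y(t)\|^2=\tfrac12\mathrm{Tr}\big(L_{\mathcal Q}L_{\mathcal G}^\dagger\big).\tag{1}$$
The centering output graph has $L_{\mathcal Q}=M_n$.

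## 4. Fundamental Limits for Arbitrary Output Graphs

### 4.1. Total weight sum

**Theorem 1.** *Every FOC network satisfies*
$$\rho(\mathcal G;\mathcal Q)\ \ge\ \frac{\Lambda(\mathcal Q)^2}{4W(\mathcal G)}.\tag{2}$$
*Equality holds if and only if $L_{\mathcal G}$ is a positive multiple of $L_{\mathcal Q}^{1/2}$. This matrix is the Laplacian of a graph with all $\binom n2$ edges.*

For the centering output, (2) is [1, Th. 10]. The extension is a routine consequence of the Cauchy–Schwarz inequality and the known fact that the square root of a Laplacian is a Laplacian [11].

### 4.2. Tree coupling graphs

**Theorem 2.** *Every FOC network with a weighted tree coupling graph $\mathcal T$ satisfies*
$$\rho(\mathcal T;\mathcal Q)\ \ge\ \frac{\Gamma(\mathcal Q)^2}{2W(\mathcal T)}.\tag{3}$$
*Equality holds for a Gomory–Hu tree of $\mathcal Q$ with weights proportional to $\sqrt{c_e}$.*

This theorem also follows from classical ideas. It combines Hu's solution of the optimum requirement spanning tree problem [10] with the square-root rule of [5].

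### 4.3. Comparison of the two limits

The limit (2) is spectral and the limit (3) is combinatorial. Our main inequality compares them.

**Theorem 3.** *Every connected weighted graph $\mathcal Q$ on $n\ge3$ nodes satisfies*
$$\Lambda(\mathcal Q)\ \ge\ \frac{\sqrt2}{\theta_n}\,\Gamma(\mathcal Q).\tag{4}$$
*Equality holds if and only if $\mathcal Q$ is a cycle through all $n$ nodes with equal weights.*

For example, if every nontrivial cut of $\mathcal Q$ has weight at least $c$, then $\Lambda(\mathcal Q)\ge\sqrt{2c}\,\cot\frac{\pi}{2n}$. The theorem itself allows the cut values to range over arbitrarily many scales.

## 5. Fundamental Tradeoffs Between Sparsity and Performance

**Definition 1.** The *loss factor* of a coupling graph $\mathcal G$ for the output graph $\mathcal Q$ is
$$\ell(\mathcal G;\mathcal Q)=\frac{4W(\mathcal G)\,\rho(\mathcal G;\mathcal Q)}{\Lambda(\mathcal Q)^2}.$$

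By Theorem 1, this is the variance under $\mathcal G$ divided by the least variance attainable with the same total weight.

**Theorem 4.** *For every connected output graph $\mathcal Q$ on $n\ge3$ nodes, the minimum over weighted trees on $V$ satisfies*
$$\min_{\mathcal T}\ \ell(\mathcal T;\mathcal Q)=\frac{2\Gamma(\mathcal Q)^2}{\Lambda(\mathcal Q)^2}\ \le\ \theta_n^2\ <\ \frac{\pi^2}{4}.$$
*The value $\theta_n^2$ is attained exactly by uniformly weighted cycles through all nodes, and $\theta_n^2\to\pi^2/4$.*

Every edge budget that permits connectivity permits a tree. Hence no such budget can raise the limit (2) by more than the factor $\theta_n^2$. Table 1 lists four standard cases.

| Output graph | $\Lambda(\mathcal Q)$ | $\Gamma(\mathcal Q)$ | Loss of the best tree as $n\to\infty$ |
|---|---|---|---|
| Path | $\cot\frac{\pi}{4n}-1$ | $n-1$ | $\pi^2/8$ |
| Star | $n-2+\sqrt n$ | $n-1$ | $2$ |
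| Centering | $n-1$ | $(n-1)^{3/2}/\sqrt n$ | $2$ |
| Cycle | $2\cot\frac{\pi}{2n}$ | $\sqrt2\,(n-1)$ | $\pi^2/4$ |

*Table 1. The price of a tree for standard output graphs. The path, star and cycle have unit weights.*

The cycle is a fragile example. With one more edge, the designer can use the cycle itself as the coupling graph, and the limiting loss falls to $\pi^2/8$. The next theorem shows that the constant $\pi^2/4$ is nevertheless robust.

**Theorem 5.** *For all integers $n\ge3$ and $s\ge1$, there is a connected output graph $\mathcal Q$ on $n$ nodes such that every connected weighted coupling graph with at most $n-1+s$ edges satisfies*
$$\ell(\mathcal G;\mathcal Q)\ \ge\ \frac{\pi^2}{4}\Big(1-13\sqrt{s/n}\Big).$$

Together, Theorems 4 and 5 show that the worst-case price of a budget of $n-1+o(n)$ edges tends to exactly $\pi^2/4$.

A second sparsity measure used in [1], the $\mathcal S_{0,1}$-measure, is the largest number of neighbors of a node. Gomory–Hu trees can have large hubs, but these can be removed at little cost.

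**Theorem 6.** *Let $\mathcal Q$ be a connected output graph and $b\ge2$ an integer. There is a weighted tree $\mathcal T$ on $V$ with at most $2b+1$ neighbors per node such that*
$$\ell(\mathcal T;\mathcal Q)\ \le\ \theta_n^2\Big(1+\frac{2}{\sqrt{b-1}}\Big)^2.$$
*There is also a weighted tree with at most three neighbors per node and loss factor at most $36$.*

We do not claim that the constants in Theorem 6 are sharp for fixed $b$. Three neighbors are necessary for trees, however. For the centering output, formula (7) below shows that the best loss factor of a path is of order $n$.

## 6. Interpretations for Two Control Problems

### 6.1. Tree couplings versus centralized optimal control

Consider the agents $\dot x=u+\xi$ with the cost
$$\mathcal J=\lim_{t\to\infty}\mathbb E\big[x^{\mathrm T}L_{\mathcal Q}x+\mu\|u\|^2\big],\qquad\mu>0.$$
This is the design problem of [7] with no plant coupling, a Laplacian state weight and a scalar control weight. Let $\mathcal J^*$ be the optimal cost of the centralized linear-quadratic regulator. Let $\mathcal J_{\rm tree}$ be the least cost of a law $u=-L_{\mathcal T}x$ with $\mathcal T$ a weighted tree.

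**Corollary 1.** *For every connected output graph and every $\mu>0$,*
$$\mathcal J_{\rm tree}\ \le\ \theta_n\,\mathcal J^*\ <\ \frac{\pi}{2}\,\mathcal J^*.$$
*The first inequality is an equality exactly for uniformly weighted cycles through all nodes. An optimal tree is a Gomory–Hu tree with gains $\sqrt{c_e/(2\mu)}$.*

**Remark 2.** The Laplacian structure of the state weight is essential. Take instead the state weight $vv^{\mathrm T}$, where $v\in\{\pm1\}^n$ has zero sum. The centralized cost is $\sqrt{\mu n}$. Every coupling graph has $v^{\mathrm T}L_{\mathcal G}^\dagger v\ge n^2/(v^{\mathrm T}L_{\mathcal G}v)\ge n^2/(4W(\mathcal G))$, so its cost is at least $n\sqrt{\mu/2}$.

### 6.2. Second-order networks and vehicle formations

Two second-order measures equal $\rho(\mathcal G;\mathcal Q)/\beta$ by [1, Th. 2]. They are the position variance of the Type 1 network $\ddot x=-L_{\mathcal G}x-\beta\dot x+\xi$ and the velocity variance of the Type 2 network $\ddot x=-L_{\mathcal G}x-\beta L_{\mathcal G}\dot x+\xi$. For fixed $\beta>0$, Theorems 4–6 therefore apply to both. In a Type 2 vehicle formation, for instance, $n-1$ links keep the velocity disagreement on any given connected output graph within $\pi^2/4$ of its optimum at the same total coupling weight.

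## 7. Discussion and Conclusion

When the total weight is fixed and the links can be chosen freely, the worst-case price of the sparsest connected topology is exactly $\theta_n^2$. Our results do not cover prescribed sets of candidate links, as in the power network example of [1]. They also do not cover the Type 2 position measure, which involves $(L_{\mathcal G}^\dagger)^2$. We leave open whether the correction of order $\sqrt{s/n}$ in Theorem 5 is necessary.

## 8. Appendix

### Definitions and Notations

Let $q_{ij}$ be the weights of $\mathcal Q$ and $r_{ij}$ the effective resistances of $\mathcal G$. Then (1) reads
$$2\rho(\mathcal G;\mathcal Q)=\sum_{i<j}q_{ij}r_{ij}.\tag{5}$$
We use two standard facts. Effective resistances satisfy the triangle inequality [19], and the square root is operator concave on positive semidefinite matrices [20, Ch. V].

For a Laplacian $L$ and $\sigma>0$, put $R_\sigma(L)=\sigma(\sigma I+L)^{-1}$. This matrix is symmetric and has unit row sums. Its entries are nonnegative, and they are positive if the graph is connected. To see this, write $L=aI-B$ with $B$ entrywise nonnegative and expand in powers of $B$. The spectral theorem gives
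$$L^{1/2}=\frac1\pi\int_0^\infty\big(I-R_\sigma(L)\big)\,\sigma^{-1/2}\,d\sigma.\tag{6}$$

For $t\ge0$, call nodes $i,j$ *$t$-equivalent* if $i=j$ or $\gamma(i,j)>t$. This is an equivalence relation, because $\gamma(i,k)\ge\min\{\gamma(i,j),\gamma(j,k)\}$. Let $\nu(t)$ be its number of classes.

### Proof of Theorem 1

Put $X=L_{\mathcal Q}^{1/2}$ and $L=L_{\mathcal G}$. Since $X=XM_n$, the Cauchy–Schwarz inequality gives
$$\mathrm{Tr}\,X=\mathrm{Tr}\big(X(L^\dagger)^{1/2}L^{1/2}\big)\le\big\|X(L^\dagger)^{1/2}\big\|_F\,\big\|L^{1/2}\big\|_F=\sqrt{4\rho(\mathcal G;\mathcal Q)W(\mathcal G)}.$$
Equality holds exactly when $X(L^\dagger)^{1/2}$ is a positive multiple of $L^{1/2}$, that is, when $X$ is a positive multiple of $L$. By (6), $X$ has zero row sums and strictly negative off-diagonal entries. ∎

### Proof of Theorem 2

In a tree with weights $w_e$, the resistance $r_{ij}$ is the sum of $1/w_e$ along the path from $i$ to $j$. Hence (5) and the Cauchy–Schwarz inequality give
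$$2\rho(\mathcal T;\mathcal Q)=\sum_e\frac{\mathrm{cut}_{\mathcal Q}(S_e)}{w_e}\ \ge\ \frac{F(\mathcal T)^2}{W(\mathcal T)},\qquad F(\mathcal T):=\sum_e\sqrt{\mathrm{cut}_{\mathcal Q}(S_e)}.\tag{7}$$
Equality holds when $w_e$ is proportional to $\sqrt{\mathrm{cut}_{\mathcal Q}(S_e)}$.

Consider the forest of tree edges with $\mathrm{cut}_{\mathcal Q}(S_e)>t$. It contains the tree path between any two $t$-equivalent nodes, so it has at least $n-\nu(t)$ edges. In a Gomory–Hu tree, each edge of this forest joins $t$-equivalent nodes, so it has exactly $n-\nu(t)$ edges. Using $\sqrt c=\int_0^\infty 1_{\{c>\tau^2\}}\,d\tau$, we obtain
$$F(\mathcal T)\ \ge\ \int_0^\infty\big(n-\nu(\tau^2)\big)\,d\tau=\Gamma(\mathcal Q),\tag{8}$$
with equality for a Gomory–Hu tree. ∎

### Proof of Theorem 3

Throughout this proof, $\gamma$ denotes local connectivity in the original graph $\mathcal Q$.

**Step 1: Removing excess degree.** Let $r_{ij}$ be the effective resistances of the graph with Laplacian $X=L_{\mathcal Q}^{1/2}$. We claim that there is a graph $\mathcal Q'$, with weights $q'_{ij}$ and weighted degrees $d'_v$, such that

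1. $\mathrm{cut}_{\mathcal Q'}(S)\ge\gamma(i,j)$ whenever $S$ separates $i$ from $j$;
2. $\sum_{i<j}q'_{ij}r_{ij}\le\sum_{i<j}q_{ij}r_{ij}$;
3. $d'_v=\max_{j\ne v}\gamma(v,j)$ for every node $v$.

This is the parsimonious property of [16]. We include the standard splitting-off argument, since we need real weights.

Let $f(S)=\max\{\gamma(i,j):i\in S,\ j\notin S\}$, with $f(\emptyset)=f(V)=0$. Then $f(S)=f(V\setminus S)$ and $f(S\cup T)\le\max\{f(S),f(T)\}$. Two sets $S,T$ divide $V$ into four cells, some possibly empty. Take a cell with the smallest value of $f$. With one adjacent cell it forms $S$ or its complement, and with the other it forms $T$ or its complement. So $f(S)+f(T)$ is at most the sum of $f$ over these two adjacent cells. Thus at least one of the following holds:
$$f(S)+f(T)\le f(S\cap T)+f(S\cup T),\qquad f(S)+f(T)\le f(S\setminus T)+f(T\setminus S).\tag{9}$$

The graphs with properties 1 and 2 form a closed set containing $\mathcal Q$. Choose $\mathcal Q'$ in this set with least total weight. Property 1 gives $d'_v\ge f(\{v\})$. Suppose that the inequality is strict for some $v$. Call a set $S\not\ni v$ *tight* if $\mathrm{cut}_{\mathcal Q'}(S)=f(S)$.

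Each neighbor $a$ of $v$ lies in a tight set, since otherwise $q'_{va}$ could be decreased. Any two neighbors $a,a'$ lie in a common tight set. Otherwise, decrease $q'_{va}$ and $q'_{va'}$ by a small $\eta$ and increase $q'_{aa'}$ by $\eta$. Among sets avoiding $v$, this changes only the cuts of those containing both $a$ and $a'$, so property 1 is preserved. Property 2 is preserved by the triangle inequality. The total weight decreases, which is impossible.

Fix a neighbor $a$ and a maximal tight set $S\ni a$. Suppose some neighbor $a'$ lies outside $S$, and take a tight set $T\ni a,a'$. Under the first alternative in (9), submodularity of cuts makes $S\cup T$ tight, contradicting maximality. The second alternative contradicts
$$\mathrm{cut}_{\mathcal Q'}(S)+\mathrm{cut}_{\mathcal Q'}(T)\ge\mathrm{cut}_{\mathcal Q'}(S\setminus T)+\mathrm{cut}_{\mathcal Q'}(T\setminus S)+2q'_{va}.$$
Hence $S$ contains all neighbors of $v$, and
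$$f(S)=\mathrm{cut}_{\mathcal Q'}(S\cup\{v\})+d'_v>\max\{f(S\cup\{v\}),f(\{v\})\}.$$
This is impossible, because $V\setminus S$ is the union of $V\setminus(S\cup\{v\})$ and $\{v\}$. So property 3 holds.

The graph $\mathcal Q'$ is connected by property 1. Theorem 1, property 2 and (5) now give
$$\Lambda(\mathcal Q')^2\le\mathrm{Tr}(L_{\mathcal Q'}X^\dagger)\,\mathrm{Tr}\,X\le\mathrm{Tr}(L_{\mathcal Q}X^\dagger)\,\mathrm{Tr}\,X=\Lambda(\mathcal Q)^2.\tag{10}$$

**Step 2: Comparison with nested cycles.** Fix a node $v$. List the numbers $\gamma(v,j)$, $j\ne v$, as $\gamma_1\ge\dots\ge\gamma_{n-1}>0$, and put $\gamma_n=0$.

For $2\le p\le n$, let $Z_p$ be the $n\times n$ Laplacian of the cycle on $\{1,\dots,p\}$ with edges
$$\{1,2\},\qquad\{i,i+2\}\ \ (1\le i\le p-2),\qquad\{p-1,p\},$$
each of weight $\frac12$. For $p=2$, the two edges merge into one edge of weight $1$. Define
$$H=\sum_{p=2}^n(\gamma_{p-1}-\gamma_p)Z_p .$$
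We claim that
$$R_\sigma(L_{\mathcal Q'})_{vv}\ \le\ R_\sigma(H)_{11}\qquad\text{for all }\sigma>0.\tag{11}$$

Let $\phi=R_\sigma(L_{\mathcal Q'})\mathbf 1_{\{v\}}$. At a node $i$ where $\phi$ is largest, $\sigma\phi_i+(L_{\mathcal Q'}\phi)_i>0$, which forces $i=v$. We may therefore label the nodes of $\mathcal Q'$ so that $v=1$ and $\phi_1\ge\dots\ge\phi_n$.

For any graph on these ordered nodes, with Laplacian $L$ and weights $w_{ij}$, put
$$K_k=\sum_{i\le k<j}w_{ij},\qquad J_k=\sum_{i<k<j}w_{ij}.$$
For a vector $y$, put $\delta_ky=y_k-y_{k+1}$ for $1\le k<n$, and $\delta_0y=\delta_ny=0$. Expanding each difference $y_i-y_j$ into consecutive differences gives, for $1\le k<n$,
$$\sum_{i\le k}(Ly)_i=K_k\,\delta_ky+J_k\,\delta_{k-1}y+J_{k+1}\,\delta_{k+1}y+\sum_{|l-k|\ge2}\alpha_{kl}\,\delta_ly,\tag{12}$$
where $\alpha_{kl}\ge0$. Only edges $\{i,j\}$ with $|i-j|\ge3$ contribute to the last sum.

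For $H$, that sum vanishes, $K_k=\gamma_k$ for $1\le k<n$, and $J_k=\gamma_k/2$ for $2\le k<n$.

For $\mathcal Q'$, the same values are lower bounds. The set $\{1,\dots,k\}$ contains only $k-1$ nodes other than $v$, so it omits a node $j$ with $\gamma(v,j)\ge\gamma_k$. Thus $K_k\ge\gamma_k$ by property 1. Next, for $2\le k<n$,
$$2J_k=K_{k-1}+K_k-d'_k.$$
By property 3, $d'_k=\gamma(k,j)$ for some $j\ne k$. If $j<k$, then $K_{k-1}\ge d'_k$, and if $j>k$, then $K_k\ge d'_k$. In either case $2J_k\ge\min\{K_{k-1},K_k\}\ge\gamma_k$.

Let $\psi=R_\sigma(H)\mathbf 1_{\{1\}}$. Sum the first $k$ equations in each of
$$(\sigma I+L_{\mathcal Q'})\phi=\sigma\mathbf 1_{\{1\}},\qquad(\sigma I+H)\psi=\sigma\mathbf 1_{\{1\}},$$
apply (12), and use $\delta_l\phi\ge0$. With $y=\phi-\psi$ and $Y_k=\sum_{i\le k}y_i$, subtraction gives
$$\sigma Y_k+\gamma_k\,\delta_ky+\tfrac{\gamma_k}{2}\,\delta_{k-1}y+\tfrac{\gamma_{k+1}}{2}\,\delta_{k+1}y\le0\qquad(1\le k<n).$$
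Here $Y_0=Y_n=0$. Set $Y_{-1}=-Y_1$ and $Y_{n+1}=-Y_{n-1}$, so that $\delta_ly=2Y_l-Y_{l-1}-Y_{l+1}$ for $0\le l\le n$. The terms in $Y_{k-1}$ cancel, and the inequality becomes
$$\sigma Y_k+\tfrac{\gamma_k}{2}(Y_k-Y_{k-2})+(\gamma_k-\gamma_{k+1})(Y_k-Y_{k+1})+\tfrac{\gamma_{k+1}}{2}(Y_k-Y_{k+2})\le0.$$

Suppose that the maximum of $Y_0,\dots,Y_n$ is positive and is attained at $k$. Then the first term is positive and the others are nonnegative. This includes the boundary cases, since $Y_1-Y_{-1}=2Y_1$ when $k=1$, and $Y_{n+1}$ appears only with the factor $\gamma_n=0$. This contradiction shows that $Y_1\le0$, which is (11). By (6),
$$\big(L_{\mathcal Q'}^{1/2}\big)_{vv}\ \ge\ \big(H^{1/2}\big)_{11}.\tag{13}$$

**Step 3: Estimating the comparison graph.** The nonzero eigenvalues of $Z_p$ are $2\sin^2(\pi j/p)$ for $1\le j<p$. By the symmetry of the cycle,
$$a_p:=\big(Z_p^{1/2}\big)_{11}=\frac{\sqrt2}{p}\cot\frac{\pi}{2p}.$$
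Let $A=\sum_p(\gamma_{p-1}-\gamma_p)a_p^2$. Then $H$ is a convex combination of the matrices $AZ_p/a_p^2$, and the square root of each has $(1,1)$ entry $\sqrt A$. Operator concavity gives $(H^{1/2})_{11}\ge\sqrt A$.

We next show that $g_p=a_p^2/(1-1/p)$ is nonincreasing. Directly, $g_2=g_3=1$. For real $p\ge3$, put $t=\pi/p\le\pi/3$, so that
$$g_p=\frac{2t^2\cot^2(t/2)}{\pi(\pi-t)}.$$
Using $\sin t\ge t-t^3/6$, we get
$$\frac{d}{dt}\log g_p=\frac2t-\frac2{\sin t}+\frac1{\pi-t}\ \ge\ \frac1{\pi-t}-\frac{2t}{6-t^2}\ >\ 0.$$
The last inequality holds because $2\pi t-t^2\le5\pi^2/9<6$. Thus $g_p$ decreases as $p\ge3$ grows.

Since $1-1/p=\sum_{k<p}\frac1{k(k+1)}$, this monotonicity and the Cauchy–Schwarz inequality give
$$A\ \ge\ g_n\sum_{k=1}^{n-1}\frac{\gamma_k}{k(k+1)}\ \ge\ \frac{g_n}{1-1/n}\left(\sum_{k=1}^{n-1}\frac{\sqrt{\gamma_k}}{k(k+1)}\right)^2.\tag{14}$$
We have $g_n/(1-1/n)=2/\theta_n^2$. Writing $\gamma_k(v)$ to show the dependence on $v$, we conclude from (13) that
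$$\big(L_{\mathcal Q'}^{1/2}\big)_{vv}\ \ge\ \frac{\sqrt2}{\theta_n}\sum_{k=1}^{n-1}\frac{\sqrt{\gamma_k(v)}}{k(k+1)}.\tag{15}$$

**Step 4: Summing over the nodes.** If the $t$-equivalence class of $v$ has $p$ nodes, then $\gamma_k(v)>t$ exactly when $k<p$. Each class of size $p$ therefore contributes $p(1-1/p)=p-1$ to the left side of
$$\sum_v\sum_{k=1}^{n-1}\frac{1_{\{\gamma_k(v)>t\}}}{k(k+1)}=n-\nu(t).$$
Put $t=\tau^2$, integrate over $\tau$, and use (8). This gives
$$\sum_v\sum_{k=1}^{n-1}\frac{\sqrt{\gamma_k(v)}}{k(k+1)}=\Gamma(\mathcal Q).$$
Summing (15) over $v$ and applying (10) proves (4).

**Step 5: Equality.** The unit-weight cycle has $\Lambda=2\cot\frac{\pi}{2n}$ and $\Gamma=\sqrt2(n-1)$. Hence it and its multiples attain equality.

Conversely, equality in (4) forces equality in (10), and in (13) and (14) for every $v$. Equality in the Cauchy–Schwarz step of (14) shows that all $\gamma(i,j)$ have a common value $c$. Thus $H=cZ_n$ and $d'_v=c$ for every $v$.

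By (6) and continuity, equality in (13) forces equality in (11) for all $\sigma$. Comparing coefficients of $\sigma^{-2}$ as $\sigma\to\infty$ gives $(L_{\mathcal Q'}^2)_{vv}=(H^2)_{11}$, that is, $\sum_j(q'_{vj})^2=c^2/2$. On the other hand, $\sum_jq'_{vj}=c$, and $q'_{vj}\le c/2$ because $\mathrm{cut}_{\mathcal Q'}(\{v,j\})=2c-2q'_{vj}\ge c$. Hence every node has exactly two edges, each of weight $c/2$. As $\mathcal Q'$ is connected, it is a uniformly weighted cycle.

Finally, equality in (10) and the equality case of Theorem 1 show that $L_{\mathcal Q}$ is a multiple of $L_{\mathcal Q'}$. ∎

### Proof of Theorem 4

The formula for the minimum follows from Theorem 2. The bound $\theta_n^2$ and its equality case follow from Theorem 3. For $t=\pi/(2n)$, we have $\sin t<t$ and $\cos t\ge1-2t/\pi=1-1/n$, so $\theta_n<\pi/2$. The limit follows from $\tan t\sim t$. ∎

### Proof of Theorem 5

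Put $\varepsilon=\sqrt{s/n}$. We may assume $\varepsilon<1/13$, since the claim is otherwise trivial. Let $k=\lceil1/(3\varepsilon)\rceil$ and $N=\lfloor n/k\rfloor$. Then $5\le k\le n$ and $N\ge n/(2k)$, so
$$\frac1k+\frac{4s}{N}\le3\varepsilon+\frac83\varepsilon+8\varepsilon^2<6.3\,\varepsilon.\tag{16}$$

Let $\mathcal Q_0$ consist of $N$ disjoint unit-weight cycles of length $k$, together with isolated nodes. We will make it connected at the end. We have
$$\Lambda(\mathcal Q_0)=2N\cot\frac{\pi}{2k}\le\frac{4Nk}{\pi}.\tag{17}$$
Orient each cycle cyclically, and let $C$ be the $Nk\times n$ incidence matrix. Let $\mathcal L$ be the lattice of integer vectors with $N$ blocks of length $k$, each of zero sum. Then $C\mathbf 1_S\in\mathcal L$ for every $S\subseteq V$, and $C$ has rank $N(k-1)$.

**Step 1: A lattice estimate.** We claim that for every $x\in\mathbb R^{Nk}$ and every linearly independent set $\mathcal Z\subset\mathcal L$,
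$$\sum_{z\in\mathcal Z}\big(2-\|z-x\|^2\big)_+\le2k.\tag{18}$$

Let $y\in\mathcal L$ be nearest to $x$, so that it is also nearest in each block. Let $a_i$ be the distance between the $i$th blocks of $x$ and $y$, and put $A=\sum_ia_i^2$. If $A\ge2$, the sum in (18) vanishes, so assume $A<2$.

Distinct integer blocks of zero sum are at distance at least $\sqrt2$. If $z$ differs from $y$ in block $i$, it follows that $\|z-x\|^2\ge(\sqrt2-a_i)^2+A-a_i^2$. Hence
$$\big(2-\|z-x\|^2\big)_+\le\big(2\sqrt2\,a_i-A\big)_+\le\frac{2a_i^2}{A},\tag{19}$$
where the last expression is read as $0$ if $A=0$.

After discarding at most one member of $\mathcal Z$, the vectors $z-y$ are linearly independent. They remain so when the last coordinate of every block is deleted. A nonzero term in the expansion of a nonzero maximal minor assigns to each remaining $z$ a distinct coordinate in which it differs from $y$. Each block is used at most $k-1$ times. By (19), these vectors contribute at most $2(k-1)$ to the sum. The discarded vector contributes at most $2$, which proves (18).

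**Step 2: Edge currents.** Let $\mathcal G$ be connected, with at most $n-1+s$ edges and weights $w_e$. Choose a rooted spanning tree, and let $S_e$ be the set of nodes below the tree edge $e$. Let $\chi_e$ be the signed incidence vector of an edge, with tree edges oriented so that $\chi_e^{\mathrm T}\mathbf 1_{S_e}=1$.

Define $f_e=w_eCL_{\mathcal G}^\dagger\chi_e$. Then $\sum_ef_e\chi_e^{\mathrm T}=C$ and $\sum_e\|f_e\|^2/w_e=2\rho(\mathcal G;\mathcal Q_0)$. By the Cauchy–Schwarz inequality,
$$2\rho(\mathcal G;\mathcal Q_0)\,W(\mathcal G)\ge\Big(\sum_e\|f_e\|\Big)^2.\tag{20}$$
For a tree edge $e$, multiplying the first identity by $\mathbf 1_{S_e}$ gives
$$f_e=z_e-x_e,\qquad z_e=C\mathbf 1_{S_e},\qquad x_e=\sum_{e'\text{ not in the tree}}\big(\chi_{e'}^{\mathrm T}\mathbf 1_{S_e}\big)f_{e'}.$$

The vector $x_e$ depends only on $S_e\cap P$, where $P$ is the set of at most $2s$ endpoints of non-tree edges. Any two of these intersections are nested or disjoint. Such a family on at most $2s$ points has at most $4s$ members, including the empty set. Thus $x_e$ takes at most $4s$ values.

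The vectors $\mathbf 1_{S_e}$ and $\mathbf 1$ form a basis of $\mathbb R^n$. We can therefore choose $N(k-1)$ tree edges whose vectors $z_e$ are linearly independent. Group these edges by the value of $x_e$, and apply (18) to each group. Since $\|f\|\ge\sqrt2-(2-\|f\|^2)_+/\sqrt2$ for every vector $f$, we obtain
$$\sum_e\|f_e\|\ \ge\ \sqrt2\,\big(N(k-1)-4sk\big).$$
Together with (16), (17) and (20), this gives
$$\frac{4W(\mathcal G)\rho(\mathcal G;\mathcal Q_0)}{\Lambda(\mathcal Q_0)^2}\ \ge\ \frac{\pi^2}{4}(1-6.3\,\varepsilon)^2\ >\ \frac{\pi^2}{4}(1-13\varepsilon).$$

Finally, let $L_{\mathcal Q}=L_{\mathcal Q_0}+\eta M_n$ with $\eta>0$. This output graph is connected, and $\rho(\mathcal G;\mathcal Q)\ge\rho(\mathcal G;\mathcal Q_0)$ for every $\mathcal G$. Also $\Lambda(\mathcal Q)\to\Lambda(\mathcal Q_0)$ as $\eta\to0$. A sufficiently small $\eta$, independent of $\mathcal G$, proves the theorem. ∎

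### Proof of Theorem 6

Put $h=1+2/\sqrt{b-1}$. We first show that any rooted tree $\mathcal T$ can be rewired into a tree $\mathcal T'$ with at most $2b+1$ neighbors per node and $F(\mathcal T')\le hF(\mathcal T)$.

For a node $v_0$, let $v_1,\dots,v_k$ be its children in $\mathcal T$, and let $S_j$ be the node set of the subtree of $v_j$. Order the children so that the numbers $t_j=\sqrt{\mathrm{cut}_{\mathcal Q}(S_j)}$ are nonincreasing. Give $v_j$ the new parent $v_{\lfloor(j-1)/b\rfloor}$, so that the siblings form a $b$-ary heap. Do this for every $v_0$. Each node is then adjacent to at most one parent, $b$ former children and $b$ former siblings.

Let $D_j\subseteq\{1,\dots,k\}$ consist of $j$ and its descendants in the heap. The new subtree of $v_j$ is $\bigcup_{i\in D_j}S_i$. By subadditivity of cuts, the parent edges of $v_1,\dots,v_k$ contribute at most
$$\Phi(t)=\sum_{j=1}^k\Big(\sum_{i\in D_j}t_i^2\Big)^{1/2}$$
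to $F(\mathcal T')$. We need $\Phi(t)\le h\sum_jt_j$. The function $\Phi$ is a norm, and $t$ is a nonnegative combination of the vectors $\mathbf 1_{\{1,\dots,l\}}$. It therefore suffices to check these vectors.

Fix $l$, and let $n_j=|D_j\cap\{1,\dots,l\}|$ for $1\le j\le l$. The descendants of $j$ at depth $d$ have indices $b^dj$ plus offsets independent of $j$, so $n_j$ is nonincreasing in $j$. The indices $i$ with $j/b\le i\le j$ have disjoint sets $D_i$, and there are at least $j(1-1/b)$ of them. Hence $n_j\le bl/((b-1)j)$. Moreover, $n_j=1$ unless $j<l/b$. Therefore
$$\Phi\big(\mathbf 1_{\{1,\dots,l\}}\big)=\sum_{j\le l}\sqrt{n_j}\le l+\sqrt{\frac{bl}{b-1}}\sum_{j<l/b}j^{-1/2}\le hl.$$

By (7), an optimally weighted tree has loss factor $2F^2/\Lambda(\mathcal Q)^2$. Rewiring thus multiplies the optimal loss factor by at most $h^2$. Starting from a Gomory–Hu tree and using Theorem 4 gives the first assertion.

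For the second assertion, start from a star rooted at its center. Since $X=L_{\mathcal Q}^{1/2}$ is a Laplacian,
$$\mathrm{cut}_{\mathcal Q}(\{v\})=X_{vv}^2+\sum_{j\ne v}X_{vj}^2\le2X_{vv}^2.$$
The star therefore has $F\le\sqrt2\,\Lambda(\mathcal Q)$ and optimal loss factor at most $4$. Rewiring it with $b=2$ leaves at most three neighbors per node and multiplies this bound by $h^2=9$. ∎

### Proof of Corollary 1

On the disagreement subspace $\mathbf 1^\perp$, the Riccati equation is $P^2=\mu L_{\mathcal Q}$. Hence $\mathcal J^*=\mathrm{Tr}\,P=\sqrt\mu\,\Lambda(\mathcal Q)$.

Under $u=-L_{\mathcal G}x$, the disagreement has steady state covariance $\frac12L_{\mathcal G}^\dagger$. Thus $\mathbb E\|u\|^2\to W(\mathcal G)$ and $\mathcal J=\rho(\mathcal G;\mathcal Q)+\mu W(\mathcal G)$. By Theorem 2,
$$\mathcal J_{\rm tree}=\min_{W>0}\Big(\frac{\Gamma(\mathcal Q)^2}{2W}+\mu W\Big)=\sqrt{2\mu}\,\Gamma(\mathcal Q).$$
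The minimum occurs at $W=\Gamma(\mathcal Q)/\sqrt{2\mu}$, which gives the stated gains. Theorem 3 and $\theta_n<\pi/2$ complete the proof. ∎
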